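# Confidence Limits for Wins and Losses in a Hierarchical Trial from Randomization Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Verbeeck computed the exact permutation and bootstrap variances of the wins and losses in a hierarchical trial. Passing from a variance to a confidence interval has still required a normal approximation. We remove that approximation for a completely randomized trial with arms of sizes $m$ and $n$ and any fixed rule for comparing two patients. We give a confidence interval for the net benefit among the $N=m+n$ enrolled patients, and a confidence set for their win ratio, whose coverage is guaranteed at every sample size. No sampling model, transitivity, nondegeneracy or constant treatment effect is assumed.

The interval takes $O(N^2)$ time. Its half-width is a normal quantile times a standard error that never exceeds the bootstrap standard error, plus an explicit term of order $1/m+1/n$. For arms of comparable size, no interval with the same guarantee has a smaller limiting length. The order of the added term cannot be reduced in general. We also show that the exact mean and variance locate the $\Phi(z)$ quantile of the permutation and bootstrap distributions of wins to within $35N(1+|z|)^2$, for every outcome matrix and every $z$. The numerical constants are explicit but large.

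MATHEMATICS SUBJECT CLASSIFICATIONS: 62G15, 62G09, 60E15

## 1 Background

In the analyses of Finkelstein and Schoenfeld (1999), Buyse (2010) and Pocock et al. (2012), patients are compared in pairs through a hierarchy of outcomes. Anderson and Verbeeck (2019) allow the comparisons to come from an arbitrary mechanism, and obtain the first two permutation and bootstrap moments of the wins in $O(N^2)$ time.

Two gaps remain between those formulas and inference. First, two moments do not determine a tail probability. Second, the permutation distribution of the observed outcomes describes the randomization only when treatment has no effect, so it does not supply a confidence interval. The usual intervals, such as those of Bebu and Lachin (2016), are asymptotic and treat the patients as random samples.

We work in the model of Neyman (1923), where only the assignment of trial arms is random. The closest earlier results are as follows.

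- Chen and Li (2026) develop large-sample theory for pairwise comparisons in this model.
- For a difference of means, Aronow, Green and Lee (2014) bound the unidentified variance by pairing the quantiles of the two arms; see also Imbens and Menzel (2021). Our standard error applies their idea to win scores. Their coverage statements are asymptotic.
- For a binary outcome, guaranteed intervals are obtained by inverting permutation tests (Rigdon and Hudgens 2015; Li and Ding 2016).
- For the mean of independent bounded observations, guaranteed coverage is compatible with asymptotic efficiency (Romano and Wolf 2000; Ming et al. 2026).
- Zhao et al. (1997) bound the error of the normal approximation for doubly indexed permutation statistics. Quantile bounds like our Theorem 1 go back to Tusnády's lemma for the binomial distribution (Bretagnolle and Massart 1989). Chatterjee (2012) obtained related couplings by Stein's method.

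Theorem 1 closes the first gap. Theorem 2, the main result, closes the second, and Theorem 3 shows that its interval is asymptotically shortest. We know of no earlier interval for wins and losses that combines guaranteed coverage under randomization with this optimality.

### 1.1 Notation

Throughout, $\Phi$ is the standard normal distribution function, and

$$N=m+n,\qquad \varepsilon=\frac1m+\frac1n=\frac{N}{mn}\ge\frac4N,\qquad \zeta=1+|z|.$$

We write $\mathrm{Var}_B$ for the exact variance under bootstrap sampling from the two arms separately. The variance of a list of $N$ numbers has divisor $N$. The variance of a function on $(0,1)$ refers to Lebesgue measure.

## 2 Wins and Losses

Patient $i$ would have outcome $x_i$ under treatment and $y_i$ under control. An outcome is the patient's whole record, including censoring and missing values. The list of pairs $(x_i,y_i)$ is the *table*, and it is fixed. The treatment arm $T$ is a uniformly random set of $m$ patients, and $C$ is its complement.

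A fixed rule gives each comparison a score $h_{ij}=h(x_i,y_j)\in[0,1]$. Only the entries with $i\in T$ and $j\in C$ are observed. Put

$$W=\sum_{i\in T,\ j\in C}h_{ij},\qquad \hat\theta=\frac{W}{mn},\qquad \theta=\frac1{N^2}\sum_{i,j}h_{ij}.$$

Thus $\theta$ compares the whole trial under treatment with the whole trial under control.

- Scoring a win, tie and loss as $1,0,0$ makes $W$ the number $W_T$ of treatment wins. The scores $0,0,1$ give the number $W_C$ of control wins.
- The scores $1,\frac12,0$ make $2\theta-1$ the *net benefit*.
- For outcomes in $[0,1]$, the rule $h(x,y)=(1+x-y)/2$ makes $2\theta-1$ the average treatment effect.

### 2.1 The standard error

The true and observed scores of the patients are

$$a_i=\frac1N\sum_{j}h_{ij},\quad b_j=1-\frac1N\sum_{i}h_{ij},\qquad \hat a_i=\frac1n\sum_{j\in C}h_{ij},\quad \hat b_j=1-\frac1m\sum_{i\in T}h_{ij}.$$

Let $F,G$ be the empirical distributions of $a,b$ over all $N$ patients. Let $\hat F,\hat G$ be those of $\hat a$ over $T$ and of $\hat b$ over $C$. For any two distributions on $[0,1]$, define

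$$S(F,G)^2=\frac1\varepsilon\,\mathrm{Var}\Big(\frac{F^{-1}}m+\frac{G^{-1}}n\Big)=\frac{\mathrm{Var}\,F^{-1}}m+\frac{\mathrm{Var}\,G^{-1}}n-\frac{\mathrm{Var}(F^{-1}-G^{-1})}N. \tag{1}$$

Pairing equal quantiles maximizes covariance. Hence $S(F,G)^2$ is the maximum of $\varepsilon^{-1}\mathrm{Var}(A/m+A'/n)$ over all couplings of $A\sim F$ and $A'\sim G$. We set

$$\sigma_*=S(F,G),\qquad \hat\sigma=S(\hat F,\hat G).$$

### 2.2 Analysis using swaps

One inequality serves for both resampling models and for the confidence limits. Let a finite set be divided into strata. Form $T$ by choosing $m_s$ of the $N_s$ elements of stratum $s$ uniformly, independently across strata. Put

$$\xi=1_T-\mathrm E\,1_T,\qquad \Gamma=\sum_s\frac{m_s(N_s-m_s)}{2N_s}.$$

- A *swap* exchanges a member of $T$ with a nonmember in the same stratum. It changes $\xi$ by a *swap vector*, the difference of two coordinate vectors from one stratum.
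- The *step* of a function of $T$ is the largest change, in norm, that one swap can cause.
- A *linear statistic* is the image of $\xi$ under a fixed linear map into a Euclidean space.

With a single stratum we have the familiar formula

$$\mathrm E(w\cdot\xi)^2=\frac{mn}{N-1}\mathrm{Var}(w). \tag{2}$$

**Proposition 1.** *Let $z$ be real, and assume the following.*

- *$L=w\cdot\xi$ and $R=\xi^tB\xi$, with $B$ symmetric. Both $L$ and $L+R$ have step at most $1$.*
- *$|d^tBd'|\le\beta$ for all swap vectors $d,d'$, where $2\beta\max(\Gamma,\sqrt\Gamma)\le1$.*
- *$\Lambda=\sum_k\lambda_k\|X_k\|$ is a finite sum with $\lambda_k\ge0$ and $\sum_k\lambda_k\le1.4$. Each $X_k$ is a linear statistic with $\mathrm E\|X_k\|^2\le1$ and step at most $1/\zeta$.*

*Put $\sigma_0^2=\mathrm EL^2$. Then $|\mathrm ER|\le\frac12$, $\mathrm ER^2\le4$, and*

$$\Pr\big(L+R+|z|\Lambda>z\sigma_0+32\zeta^2\big)\le1-\Phi(z).$$

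The proof is in Appendix A. The term $\Lambda$ will absorb the error in the estimated variance.

## 3 Wins analysis using the exact mean and variance

**Theorem 1.** *Let $h$ be any matrix with entries in $[0,1]$. Let $W$ have either its permutation distribution, possibly with the arms permuted within strata, or its two-sample bootstrap distribution. Let $\mu$, $\sigma^2$ and $q$ be the mean, variance and quantile function of that distribution. Then for every real $z$,*

$$\big|\,q(\Phi(z))-\mu-z\sigma\,\big|\le35N(1+|z|)^2 .$$

In a nondegenerate trial with comparable arms, $\sigma$ has order $N^{3/2}$, and a single patient can change $W$ by order $N$. At any fixed level, the normal quantile is therefore correct up to the influence of a bounded number of patients.

*Proof.* We first check the hypotheses of Proposition 1.

**Permutation distribution.** Let $\pi=\mathrm E1_T$. Expanding $W=1_T^t\,h\,(1-1_T)$ gives

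$$\frac{W-\pi^th(1-\pi)}N=L+R,\qquad w=\frac{h(1-\pi)-h^t\pi}N,\qquad B=-\frac{h+h^t}{2N}. \tag{3}$$

A swap replaces $N-1$ terms of $W$, so $L+R$ has step at most $1$. The entries of $w$ lie in $[-m/N,n/N]$, so the same holds for $L$. We may take $\beta=2/N$, and $\Gamma\le N/8$.

**Bootstrap distribution.** Take as strata $m$ copies of the treatment arm and $n$ copies of the control arm, and choose one element from each. Then $W=1_T^t\tilde h1_T$, where $\tilde h$ has the entry $h_{ij}$ for a copy of treatment patient $i$ and a copy of control patient $j$, and zeros elsewhere.

Again $W/N$ is a constant plus $L+R$, now with $B=(\tilde h+\tilde h^t)/(2N)$. Both steps are at most $\max(m,n)/N$. We may take $\beta=1/N$, and $\Gamma\le N/2$.

**Quantiles.** In both cases Proposition 1 applies with $\Lambda=0$. We have $(W-\mu)/N=L+R-\mathrm ER$ and $|\sigma/N-\sigma_0|\le2$. Since $2|z|+\frac12\le\zeta^2$,

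$$\Pr(W>\mu+z\sigma+35N\zeta^2)\le1-\Phi(z).$$

This is the upper bound on $q(\Phi(z))$. For $z'<z$, the same inequality for $1-h$ and $-z'$ gives

$$\Pr\big(W<\mu+z'\sigma-35N(1+|z'|)^2\big)\le\Phi(z')<\Phi(z).$$

Letting $z'$ increase to $z$ gives the lower bound. ∎

## 4 Confidence limits using the permutation distribution of trial arms

**Theorem 2.** *Consider a completely randomized trial with any arm sizes, any table and any fixed rule with scores in $[0,1]$.*

*(a) For every $z\ge0$,*

$$\Pr\big(\hat\theta-\theta>z\hat\sigma+35\varepsilon(1+z)^2\big)\le1-\Phi(z),$$

*and the same holds for $\theta-\hat\theta$. Consequently the interval*

$$\hat\theta\pm\big\{z\hat\sigma+35\varepsilon(1+z)^2\big\} \tag{4}$$

*contains $\theta$ with probability at least $2\Phi(z)-1$.*

*(b) For every assignment, $\hat\sigma^2\le\mathrm{Var}_B(\hat\theta)$. Moreover, $\mathrm E|\hat\sigma-\sigma_*|\le6\varepsilon$.*

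*Proof.* We bound $\sigma_*-\hat\sigma$, for every assignment, by a sum of norms of linear statistics. Let $F_T$ and $G_C$ be the distributions of the *true* scores $a$ over $T$ and $b$ over $C$. Put $\tilde\sigma=S(F_T,G_C)$.

### 4.1 Estimating the scores

Choose a joint law for a uniform member $I$ of $T$ and a uniform member $I'$ of $C$. Then

$$\big\{\varepsilon^{-1}\mathrm{Var}(a_I/m+b_{I'}/n)\big\}^{1/2}$$

is a seminorm of $(a,b)$. By the identity used in (1), it is at most $\{\mathrm{Var}(a_I)/m+\mathrm{Var}(b_{I'})/n\}^{1/2}$. The maximum of these seminorms over joint laws equals $\tilde\sigma$ at $(a,b)$ and $\hat\sigma$ at $(\hat a,\hat b)$.

Since $\hat a-a=-h\xi/n$ and $\hat b-b=-h^t\xi/m$, the triangle inequality gives

$$|\hat\sigma-\tilde\sigma|\le\varepsilon\|V\|,\qquad V=(h\xi,\,h^t\xi)/N\in\mathbb R^{2N}. \tag{5}$$

Each coordinate of $V$ has step at most $1/N$. By (2), its variance is at most $1/(16(N-1))$. Hence

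$$\mathrm E\|V\|^2\le\frac{N}{8(N-1)},\qquad \text{step of }V\le\sqrt{2/N}. \tag{6}$$

### 4.2 Estimating the score distributions

Assume in this subsection that $N\ge100\zeta^2$. We show that

$$\sigma_*-\hat\sigma\le\varepsilon(\zeta+\Lambda) \tag{7}$$

for some $\Lambda$ allowed by Proposition 1. We may assume $\sigma_*>0$.

Standardize the nondecreasing function $F^{-1}/m+G^{-1}/n$ to obtain $J$, with $\int J=0$ and $\int J^2=1$. Put $K(u)=\int_u^1J$. Then $K$ is concave and vanishes at $0$ and $1$. By Cauchy–Schwarz, $0\le K(u)\le\sqrt{u(1-u)}$.

Any distribution $F'$ on $[0,1]$ satisfies $\int F'^{-1}J=\int_0^1K(F'(x))\,dx$. So Cauchy–Schwarz also gives

$$S(F',G')\ge\frac1{\sqrt\varepsilon}\Big\{\frac1m\int_0^1K(F'(x))\,dx+\frac1n\int_0^1K(G'(x))\,dx\Big\}, \tag{8}$$

with equality at $(F,G)$.

Fix $x$, and put $u=F(x)$ and $v=F_T(x)$. Then $v-u=\xi\cdot1_{\{a\le x\}}/m$.

- *Case 1: $u(1-u)\le\varepsilon\zeta^2$.* Here $K(u)-K(v)\le K(u)\le\zeta\sqrt\varepsilon$.

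- *Case 2: $u(1-u)>\varepsilon\zeta^2$.* Concavity gives $K(v)\ge K(u)\min\{v/u,(1-v)/(1-u)\}$. Since $1/m\le\varepsilon$,
$$K(u)-K(v)\le\frac{|u-v|}{\sqrt{u(1-u)}}\le1.01\sqrt\varepsilon\,|X_x|,\qquad X_x=\frac{\sqrt\varepsilon\;\xi\cdot1_{\{a\le x\}}}{1.01\sqrt{u(1-u)}}.$$
The linear statistic $X_x$ has step at most $1/\zeta$. By (2) and $N\ge100$, $\mathrm EX_x^2\le1$.

Which case occurs does not depend on $T$. The same bounds hold for $G$ and $G_C$, with $n$ in place of $m$. The integrands are step functions of $x$, so (8) gives a finite sum

$$\sigma_*-\tilde\sigma\le\varepsilon\Big(\zeta+\sum_k\lambda_k|X_k|\Big),\qquad\sum_k\lambda_k\le1.01.$$

By (6), $V/0.36$ has mean square at most $1$ and step at most $1/\zeta$. Adding (5) proves (7), with total weight at most $1.37$.

### 4.3 Coverage

If $N<100\zeta^2$, then $35\varepsilon\zeta^2>1$ and (a) is trivial. Assume therefore that (7) holds.

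With one stratum, (3) reads

$$(\hat\theta-\theta)/\varepsilon=L+R,\qquad \varepsilon L=\xi\cdot(a/m+b/n).$$

By (2) and the maximal property of $S$, we have $\varepsilon^2\sigma_0^2\le\sigma_*^2N/(N-1)$. The scores lie in $[0,1]$, so

$$\sigma_*\le\sqrt\varepsilon/2\le\varepsilon\sqrt N/4. \tag{9}$$

These two bounds give $\sigma_0\le\sigma_*/\varepsilon+1$. By (7), the event in (a) implies

$$L+R+z\Lambda>z\sigma_0-z-z\zeta+35\zeta^2\ge z\sigma_0+34\zeta^2.$$

Proposition 1 bounds its probability by $1-\Phi(z)$. Replacing $h$ by $1-h$ leaves $\hat\sigma$ unchanged and gives the other tail.

### 4.4 Variances

The row and column terms in the Hoeffding decomposition of the bootstrap statistic have variances $\mathrm{Var}(\hat F^{-1})/m$ and $\mathrm{Var}(\hat G^{-1})/n$. Thus (1) gives $\hat\sigma^2\le\mathrm{Var}_B(\hat\theta)$.

Next, draw $T$, and then draw a pair from the optimal coupling of $F_T$ and $G_C$. The result is a coupling of $F$ and $G$. The law of total variance gives $\mathrm E\tilde\sigma^2\le\sigma_*^2$. By (5) and (6), $\mathrm E\hat\sigma\le\sigma_*+\varepsilon/2$.

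Finally, $\mathrm E(\sigma_*-\hat\sigma)_+\le2.5\varepsilon$. This follows from (7) with $z=0$ when $N\ge100$, and from (9) otherwise. Hence

$$\mathrm E|\hat\sigma-\sigma_*|=\mathrm E(\hat\sigma-\sigma_*)+2\mathrm E(\sigma_*-\hat\sigma)_+\le5.5\varepsilon.\qquad∎$$

## 5 Lower bounds on length

Call a procedure *guaranteed* if it has at least its stated coverage for every table. It may use the assignment and all the observed outcomes, including comparisons within an arm.

To compare lengths, fix a measurable rule and two outcome distributions $P,Q$, and let $m/N\to p\in(0,1)$. Let $F_\infty,G_\infty$ be the laws, under $P$ and $Q$, of

$$a(x)=\int h(x,y)\,dQ(y),\qquad b(y)=1-\int h(x,y)\,dP(x).$$

Put

$$\sigma_\infty^2=p(1-p)\,\mathrm{Var}\Big(\frac{F_\infty^{-1}}p+\frac{G_\infty^{-1}}{1-p}\Big).$$

**Theorem 3.** *(a) Fix $z>0$, and let the observed outcomes in the two arms be independent samples from $P$ and $Q$. Then $\sqrt N$ times the length of (4) tends in probability to $2z\sigma_\infty$. If intervals $I_N$ are guaranteed at level $2\Phi(z)-1$ and satisfy $\Pr(\sqrt N|I_N|\le\ell)\to1$ at this one pair $(P,Q)$, then $\ell\ge2z\sigma_\infty$.*

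*(b) Let $z\ge2$ and $N\ge3$, and use the Mann–Whitney rule. At the table with all $x_i=0$ and all $y_i=1$, we have $\theta=\sigma_*=0$. Nevertheless, every upper limit guaranteed at level $\Phi(z)$ is at least $\min(1/8,\ \varepsilon z^2/32)$ there, with probability at least $\frac12$.*

*Proof.* Under sampling, $\mathrm E(\hat a_i-a(x_i))^2\le1/n$ and $\mathrm E(\hat b_j-b(y_j))^2\le1/m$ for the observed patients. So $\hat F^{-1}$ and $\hat G^{-1}$ tend to $F_\infty^{-1}$ and $G_\infty^{-1}$ in $L^2(0,1)$, in probability. This proves the first claim of (a). The lower bound is proved in Appendix B.

For (b), suppose $m\le n$, and put

$$k=\Big\lfloor\frac n2\min\Big(1,\frac{z^2}{2m}\Big)\Big\rfloor.$$

The number inside the floor is at least $1$, so $k/N\ge\min(1/8,\varepsilon z^2/32)$. Change $x_i$ to $2$ for a uniformly random set of $k$ patients. The new table has $\theta=k/N$. All $k$ patients are assigned to control with probability

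$$\prod_{i=0}^{k-1}\frac{n-i}{N-i}\ge e^{-2km/n}\ge e^{-z^2/2}.$$

Given that event, the data have the same law as under the original table. The guarantee therefore implies that, under the original table,

$$e^{-z^2/2}\Pr(\text{upper limit}<k/N)\le1-\Phi(z)\le\tfrac12e^{-z^2/2}.$$

If $m>n$, exchange the roles of the arms and change $y_i$ to $-1$ instead. ∎

## 6 Complexity

- The scores $\hat a_i$ and $\hat b_j$ are found in one pass through the observed comparisons, in $O(N^2)$ time. For wins and losses they are functions of the vertex counts $\#\mathbb T_v$ and $\#\mathbb C_v$ of Anderson and Verbeeck.
- Sorting the two lists takes $O(N\log N)$ time.
- The integrand in (1) has at most $N$ constant pieces, so $\hat\sigma$ takes a further $O(N)$ operations.

Thus (4) has the same order of cost as the exact bootstrap variance.

## 7 Win Ratio

Let $\pi_T$ and $\pi_C$ be the proportions of the $N^2$ comparisons $(x_i,y_j)$ won by treatment and by control. Assume they are not both zero. The win ratio is $t_0/(1-t_0)$, where $t_0=\pi_T/(\pi_T+\pi_C)$.

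For $t\in[0,1]$, score a win, tie and loss as $1,t,0$, and call the resulting quantities $\theta_t,\hat\theta_t,\hat\sigma_t$. Then $\theta_t=\pi_T+t(1-\pi_T-\pi_C)$, so $\theta_{t_0}=t_0$. Since $t_0$ is not random, Theorem 2 gives the following.

**Corollary 1.** *Under complete randomization, for every such table and every $z\ge0$, the set*

$$\Big\{\frac t{1-t}\ :\ t\in[0,1],\quad|\hat\theta_t-t|\le z\hat\sigma_t+35\varepsilon(1+z)^2\Big\}\subseteq[0,\infty]$$

*contains the win ratio with probability at least $2\Phi(z)-1$.*

This is an inversion in the manner of Fieller. Once the vertex counts are known, each value of $t$ is checked in $O(N\log N)$ time.

## 8 Discussion

The results relate the two variances of Anderson and Verbeeck. Suppose treatment has no effect, and $h_{ij}=(1+u_{ij})/2$ for a skew outcome matrix $U$. Then $a=b$, and $\sigma_*^2$ is $1-1/N$ times the Finkelstein–Schoenfeld permutation variance of $\hat\theta$. So $\hat\sigma$ reproduces the permutation standard error with mean error $O(\varepsilon)$, whatever $U$ may be.

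When treatment has an effect, the bootstrap variance may be used in (4) without losing the guarantee. By (1), it gives an asymptotically longer interval unless $F_\infty$ and $G_\infty$ are translates. For example, take equal arms and the Mann–Whitney rule, with treatment outcomes $0$ and control outcomes $\pm1$. Then $\hat\sigma^2$ is exactly half the bootstrap variance. This gain concerns the enrolled patients, and does not carry over to a larger population from which they were sampled.

The constant $35$ has not been optimized. With equal arms at the 95% level, the added term in (4) is about $1230/N$, which dominates the width in trials of ordinary size. The theorems determine the leading constant and the order of the correction. The best constant in the correction remains open.

Theorem 2 also controls the interval without the added term. If $s>0$ and $z'=z-35\varepsilon\zeta^2/s\ge0$, then applying it at $z'$ gives

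$$\Pr(\hat\theta-\theta>z\hat\sigma,\ \hat\sigma\ge s)\le1-\Phi(z').$$

Take $s=\sigma_*/2$ and use part (b). It follows that $\hat\theta\pm z\hat\sigma$ has at least nominal asymptotic coverage along every sequence of tables and rules with $\sigma_*/\varepsilon\to\infty$.

The confidence statements are proved for complete randomization, and for scores that depend only on the two patients compared. They do not cover scores built from estimated survival curves or censoring weights.

## 9 A small example

We illustrate the computation of $\hat\sigma$ on the five-patient example of Anderson and Verbeeck, where $m=2$ and $n=3$. The comparisons between the arms are

$$\begin{bmatrix}0&0&1\\1&0&-1\end{bmatrix}.$$

On the net benefit scale, the sorted treatment scores are $0,\frac13$ and the sorted control scores are $-\frac12,0,0$.

| Range of quantiles | $(0,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,1)$ |
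|---|---|---|---|
| Treatment score divided by $m$ | $0$ | $0$ | $\frac16$ |
| Control score divided by $n$ | $-\frac16$ | $0$ | $0$ |

The sum of the two rows has variance $29/1296$. Multiplying by $\varepsilon^{-1}(mn)^2=216/5$ gives the variance estimate $29/30$ for $W_T-W_C$. The exact bootstrap variance is $7/2$. With five patients, the guaranteed interval is of course uninformative.

## Appendices

- Appendix A proves Proposition 1.
- Appendix B proves the lower bound in Theorem 3(a).

## A Detailed derivation of the tail inequality

We use the method of Stein (1972). The coupling in A.1 is essentially the zero-bias construction for simple random sampling of Goldstein and Reinert (1997). Chen and Shao (2007) treat nonlinear remainders by Stein's method, and Chen, Fang and Shao (2013) treat relative errors in the tails.

Here every error term is bounded by a multiple of the expected Stein solution. A shift in the argument of that solution then cancels all the errors.

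### A.1 Summation by parts

Let $e=(i,j)$, with $i<j$, range over pairs in a common stratum $s$ with $0<m_s<N_s$. Let $d_e$ be the swap vector with $+1$ at $i$ and $-1$ at $j$. Put

$$\gamma_e=\frac{m_s(N_s-m_s)}{N_s^2(N_s-1)},\qquad\text{so that}\quad\sum_e\gamma_e=\Gamma.$$

Form $T_e$ from $T\setminus\{i,j\}$ as follows.

- If exactly one of $i,j$ is in $T$, make no further change.
- If both are in $T$, add a uniformly chosen element of the stratum outside $T$.
- If neither is in $T$, delete a uniformly chosen element of $T$ in the stratum.

Each of $T_e\cup\{i\}$ and $T_e\cup\{j\}$ is within one swap of $T$. By symmetry, the first has the law of $T$ given $i\in T$ and $j\notin T$. The same holds for the second with $i,j$ exchanged.

For a function $\psi$ of $T$, let $\partial_e\psi=\psi(T_e\cup\{i\})-\psi(T_e\cup\{j\})$, and let $\bar\psi_e$ be the average of these two values. Write $|\partial\psi|^2=\sum_e\gamma_e\|\partial_e\psi\|^2$. The product rule is $\partial_e(\psi\chi)=\bar\psi_e\,\partial_e\chi+\bar\chi_e\,\partial_e\psi$.

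On stratum $s$, the vector $\xi$ is $1/N_s$ times the sum of the swap vectors with $+1$ in $T$ and $-1$ outside $T$. Each ordered pair occurs in this sum with probability $N_s\gamma_e$. Hence for a linear statistic $X$, and any $\psi$ with values in the same space,

$$\mathrm E[X\cdot\psi]=\mathrm E\sum_e\gamma_e\,\partial_eX\cdot\partial_e\psi. \tag{A1}$$

Here $\partial_eX$ is not random. Taking $\psi=X$ gives $|\partial X|^2=\mathrm E\|X\|^2$.

### A.2 The quadratic term

Define the linear statistic $Y=(2\sqrt{\gamma_e}\,d_e^tB\xi)_e$. Its step is at most $2\beta\sqrt\Gamma\le1$, and $\mathrm E\|Y\|^2=|\partial Y|^2\le4\beta^2\Gamma^2\le1$.

We have $\partial_eR=2d_e^tB\bar\xi_e$, which differs from $2d_e^tB\xi$ by at most $2\beta$. Therefore

$$|\partial R|\le\|Y\|+1. \tag{A2}$$

For a real function $\psi$, apply (A1) to $\xi$ and $\psi B\xi$. The product rule gives

$$\mathrm E[R\psi]=\mathrm E\sum_e\gamma_e\Big\{(d_e^tBd_e)\,\bar\psi_e+\tfrac12\,\partial_eR\,\partial_e\psi\Big\}. \tag{A3}$$

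Taking $\psi=1$ gives $|\mathrm ER|\le\beta\Gamma\le\frac12$. Now take $\psi=R$, which has step at most $2$. With $r^2=\mathrm ER^2$, we obtain $r^2\le\frac12(r+2)+2$, so $r\le2$.

### A.3 The Stein solution

Put $\alpha=1-\Phi(z)$, $z_\pm=\max(\pm z,0)$, and

$$M(u)=\frac{\Phi(u)}{\Phi'(u)}=\int_0^\infty e^{ut-t^2/2}\,dt,\qquad f(u)=\begin{cases}\alpha M(u),&u\le z,\\(1-\alpha)M(-u),&u>z.\end{cases}$$

The function $f$ is positive and continuous. Using the left derivative at $z$, it satisfies

$$f'(u)=uf(u)+\alpha-1_{\{u>z\}}.$$

The ratios $M'/M$ and $M''/M$ are the first two moments of a $N(u,1)$ variable conditioned to be positive, so they are positive and increasing. We have $M'=uM+1$, $M''=M+uM'$ and $M(0)>1$. For $u\ge0$, the two ratios are therefore at most $1+u$ and $(1+u)^2$. It follows that

$$-(1+z_-)f\le f'\le(1+z_+)f,\qquad 0\le(uf)'\le\zeta^2f. \tag{A4}$$

Suppose $|u^*-u|\le\kappa$, where $\zeta\kappa\le\frac15$. Since $e^{1/5}<\frac54$, (A4) gives

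$$f(u^*)\le\tfrac54f(u),\qquad|f'(u^*)|\le\tfrac54\zeta f(u), \tag{A5}$$

$$f'(u^*)\le\Psi(u):=uf(u)+\tfrac54\kappa\zeta^2f(u)+\alpha-1_{\{u>z+\kappa\}}. \tag{A6}$$

### A.4 Weighted expectations

Define

$$\Delta=R+|z|\Lambda,\qquad\tau=\max(\sigma_0,12\zeta),\qquad s_0=17\zeta^2+12\zeta(1+z_-),$$

$$u=\frac{L+\Delta-s_0}\tau,\qquad\varphi=f(u).$$

The step of $L+\Delta$ is at most $2.4$. So the step of $u$ is at most $\kappa=2.4/\tau$, and $\zeta\kappa\le\frac15$.

The triangle inequality gives $|\partial\Lambda|\le\sum_k\lambda_k|\partial X_k|\le1.4$. With (A2),

$$|\partial\Delta|\le\|Y\|+1.4\zeta. \tag{A7}$$

We can write

$$\partial_e\varphi=\tau^{-1}(\partial_eL+\partial_e\Delta)\,g_e, \tag{A8}$$

where $g_e$ is an average of values of $f'$ at points within $\kappa$ of $u$. Since $|\partial L|=\sigma_0$, (A5) and (A7) yield

$$|\partial\varphi|\le\frac{5\zeta}{4\tau}\big(\sigma_0+|\partial\Delta|\big)\varphi\le\big(1.4\zeta+0.11\|Y\|\big)\varphi. \tag{A9}$$

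Write $\mathrm E_\varphi\psi=\mathrm E[\varphi\psi]/\mathrm E\varphi$. Let $X$ be $Y$ or one of the $X_k$, and define $t_X\ge0$ by $\mathrm E_\varphi\|X\|^2=t_X^2\zeta^2$. Apply (A1) with $\psi=\varphi X$. Since $\bar\varphi_e\le\frac54\varphi$, $\|\bar X_e\|\le\|X\|+1$ and $|\partial X|\le1$,

$$\mathrm E[\varphi\|X\|^2]\le\tfrac54\mathrm E\varphi+\mathrm E\big[(\|X\|+1)\,|\partial\varphi|\big].$$

Divide by $\zeta^2\mathrm E\varphi$, and use (A9), Cauchy–Schwarz and $\zeta\ge1$. The result is

$$t_X^2\le1.25+(t_X+1)(1.4+0.11\,t_Y).$$

Taking $X=Y$ shows that $t_Y\le3$. The same inequality then shows that every $t_{X_k}\le3$.

Under $\mathrm E_\varphi$, the root mean squares of $|\partial\varphi|/\varphi$, $|\partial R|$ and $|\partial\Delta|$ are consequently at most $1.73\zeta$, $4\zeta$ and $4.4\zeta$. By (A3),

$$\mathrm E_\varphi R\le\tfrac58+\tfrac12(4\zeta)(1.73\zeta)\le4.1\zeta^2.$$

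Also $|z|\,\mathrm E_\varphi\Lambda\le4.2\zeta^2$. We conclude that

$$\mathrm E_\varphi\Delta\le8.3\zeta^2,\qquad\tfrac54\zeta\,\mathrm E_\varphi|\partial\Delta|\le5.5\zeta^2. \tag{A10}$$

### A.5 The tail probability

Apply (A1) to $L$ and $\varphi$. By (A8), (A6), (A5) and $\sigma_0\le\tau$,

$$\mathrm E[L\varphi]\le\frac{\sigma_0^2}\tau\,\mathrm E\Psi(u)+\tfrac54\zeta\,\mathrm E\big[\varphi|\partial\Delta|\big].$$

We have $\Psi(u)\ge f'(u)\ge-(1+z_-)\varphi$ and $0\le\tau-\sigma_0^2/\tau\le12\zeta$. Hence

$$\frac{\sigma_0^2}\tau\Psi(u)\le\tau\Psi(u)+12\zeta(1+z_-)\varphi.$$

By the definition of $\Psi$,

$$\tau\Psi(u)=(L+\Delta-s_0+3\zeta^2)\varphi+\tau\big(\alpha-1_{\{u>z+\kappa\}}\big).$$

Combine these three displays and cancel $\mathrm E[L\varphi]$. Then (A10) gives

$$\tau\big\{\Pr(u>z+\kappa)-\alpha\big\}\le\big\{16.8\zeta^2+12\zeta(1+z_-)-s_0\big\}\,\mathrm E\varphi\le0.$$

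Thus $L+\Delta$ exceeds $s_0+z\tau+2.4$ with probability at most $\alpha$. Finally, $z\tau\le z\sigma_0+12\zeta z_+$, so

$$s_0+z\tau+2.4\le z\sigma_0+29\zeta^2+2.4\le z\sigma_0+32\zeta^2.$$

This proves Proposition 1. ∎

## B Detailed derivation of the lower bound

We construct a random table for which the estimation error is nearly independent of everything observed. Assume $\sigma_\infty>0$ and fix a small $\eta>0$.

### B.1 The random table

Round $a(x)$ and $b(y)$ down to multiples of $\eta$, obtaining $a^\circ$ and $b^\circ$. Call their level sets of positive probability the treatment *cells* and the control *cells*. Let $\Pi$ be the law on pairs of cells that couples $a^\circ$ and $b^\circ$ by equal quantiles.

- Draw independent probability vectors $\rho,\rho'$ on the two sets of cells, each uniformly from its simplex.
- Mark each patient independently with probability $\delta=\delta_N$.
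- Independently give each unmarked patient a pair of cells from $\Pi$, and each marked patient a pair from $\rho\otimes\rho'$.
- Draw $x_i$ and $y_i$ independently from $P$ and $Q$ conditioned on these cells.

Now randomize. The guarantee holds for each table, so $I_N$ covers $\theta$ with probability at least $2\Phi(z)-1$ in this experiment.

Given $\rho,\rho'$, the observed outcomes are independent, with densities $1+O(\delta)$ relative to $P$ and $Q$. Their likelihood ratio has second moment $e^{O(N\delta^2)}$, uniformly in $\rho,\rho'$. By Cauchy–Schwarz, we can let $N\delta^2\to\infty$ so slowly that $\Pr(\sqrt N|I_N|\le\ell)\to1$ still holds. We also require $\sqrt N\delta^2\to0$.

### B.2 The estimation error

Put $\theta_0=\iint h\,dP\,dQ$, and write

$$h(x,y)=a(x)+1-b(y)-\theta_0+c(x,y).$$

The bounded function $c$ integrates to zero in $x$ under $P$, and in $y$ under $Q$. Given $\rho,\rho'$, the patients are independent and identically distributed. For $i\ne j$, the term $c(x_i,y_j)$ has mean $O(\delta^2)$ and first-order projections $O(\delta)$. The Hoeffding decomposition therefore gives

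$$N^{-2}\sum_{i,j}c(x_i,y_j)=O_p(\delta^2+\delta N^{-1/2}+N^{-1})=o_p(N^{-1/2}).$$

Define the following function of the observed data:

$$\tilde\theta=\frac1m\sum_{i\in T}a(x_i)+1-\frac1n\sum_{j\in C}b(y_j)-\theta_0.$$

Then

$$\sqrt N(\tilde\theta-\theta)=\sqrt N\sum_i\xi_i\Big\{\frac{a(x_i)}m+\frac{b(y_i)}n\Big\}+o_p(1).$$

Let $Z$ be the leading term on the right, with $a,b$ replaced by $a^\circ,b^\circ$ and the marked patients omitted. By (2), these changes have mean square $O(\eta^2+\delta)$, with a constant depending only on $p$. Hence

$$\limsup_N\Pr\big(|\sqrt N(\tilde\theta-\theta)-Z|>\sqrt\eta\big)=O(\eta). \tag{B1}$$

Given $T$, the variable $Z$ is a weighted sum of independent, identically distributed bounded variables. Its weights sum to zero and are $O(N^{-1/2})$. So $Z$ converges in law to $N(0,\sigma_\eta^2)$, where $\sigma_\eta$ is defined like $\sigma_\infty$ from the rounded scores. As $\eta\to0$, $\sigma_\eta\to\sigma_\infty$.

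### B.3 Independence from the data

Let $\mathcal U$ record the number of unmarked patients with each combination of arm and pair of cells. Then $Z$ is a function of $\mathcal U$. Let $\mathcal S$ record the number of observed outcomes in each cell of each arm.

Given $(\mathcal U,\mathcal S)$, the arms and observed cells are arranged uniformly among the patients, and the outcomes are drawn independently within their cells. The conditional law of the observed data thus depends only on $\mathcal S$.

A multinomial vector with a uniformly distributed probability vector is uniform over its possible values. Given $\mathcal U$, the treatment part of $\mathcal S$ is therefore uniform on the lattice simplex

$$\Big\{(s_r):\ s_r\in\mathbb Z,\quad s_r\ge k_r,\quad\sum_rs_r=m\Big\},$$

where $k_r$ counts the unmarked treatment patients in cell $r$. The control part has the same form and is conditionally independent of it.

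Now $k_r=(1-\delta)mP(\text{cell }r)+O_p(\sqrt N)$. The side of the simplex is $\delta m(1+o_p(1))$, which is of larger order than $\sqrt N$, and its dimension is fixed. So the total variation distance between the law of $\mathcal S$ given $\mathcal U$ and a law not depending on $\mathcal U$ tends to zero in probability. It follows that the joint law of $Z$ and the observed data is within $o(1)$, in total variation, of a product law.

Suppose $\theta\in I_N$ and $\sqrt N|I_N|\le\ell$. Outside the event in (B1), $Z$ then lies in an interval of length $\ell+2\sqrt\eta$ determined by the data. Among intervals of a given length, the centered one has the greatest normal probability. Therefore

$$2\Phi(z)-1\le2\Phi\Big(\frac{\ell/2+\sqrt\eta}{\sigma_\eta}\Big)-1+O(\eta).$$

Letting $\eta\to0$ gives $\ell\ge2z\sigma_\infty$. ∎
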